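\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\GF}{\mathcal{G}_{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Generic Actuator Security Index:\\ A Proof by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The security index of an actuator measures how many components an attacker must control in order to use that actuator without altering any measurement. For structured discrete-time LTI systems with independent free parameters, Gracy, Milo\v{s}evi\'c and Sandberg showed that the index is generic and is determined by maximum linkings in the graph of the system. We give a short proof of both statements in the time domain. It rests on one count: generically, the undetectable attacks on a set of components have, per time step, as many degrees of freedom as there are components left out of a maximum linking. Transfer functions, normal ranks and the generic rank theorem are not used. Beyond real linear algebra, we quote only Menger's theorem and the fact that a nonzero polynomial vanishes on a set of measure zero.
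\end{abstract}

\section{Introduction}

An attacker who controls several actuators and sensors of a plant may be able to make their effects cancel at the output. Such attacks are called \emph{perfectly undetectable}~\cite{weerakkody}. The security index $\delta(i)$ is the size of the smallest group of components that supports an attack of this kind in which actuator $i$ takes part. This note is about how $\delta(i)$ depends on the interconnection pattern of the plant.

The index is due to Milo\v{s}evi\'c, Teixeira, Johansson and Sandberg~\cite{milosevic}, who expressed it through normal ranks of transfer matrices. Gracy, Milo\v{s}evi\'c and Sandberg~\cite{gracy} then proved two theorems for structured systems: $\delta(i)$ takes a single value for almost all parameters, and that value can be read from maximum linkings. Their derivation uses three lemmas and three propositions to move between attacks, normal ranks and linkings. It also relies on van der Woude's theorem~\cite{woude}, quoted there without proof, that the generic normal rank of a transfer matrix is the size of a maximum linking. (Our comparison is with~\cite{gracy}; we have not examined the subsequent journal article~\cite{gracyjournal}.) More recently, the index of a fixed system has been computed from input/output data~\cite{shinohara}.

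We prove both theorems of~\cite{gracy} (Theorems~\ref{thm:generic} and~\ref{thm:graph} below) by going directly from attacks to the graph, so that neither the normal rank criterion nor the rank theorem is needed. Suppose that the attacker holds a set $S$ of components, and that $r$ is the size of a maximum linking from $S$ to the outputs. By time invariance, the first $T$ samples of the undetectable attacks span a space of dimension $Td$, for an integer $d$ independent of $T$. If the plant has $N$ states, a separator shows that this dimension is at least $(|S|-r)T-N$, and a linking shows that it is generically at most $(|S|-r)T+N$. Taking $T=N+1$ gives $d=|S|-r$. Component $i$ can take part in an attack exactly when removing it lowers $d$, and the theorems follow.

The ingredients have precedents. Counting dimensions over a finite window goes back to Sain and Massey's work on invertibility~\cite{sain} and is central to Willems' behavioral theory~\cite{willems}. Bounding a rank from one side by a separator, and from the other by unit weights on a linking, is standard in the work on generic ranks that stems from~\cite{woude}; see \cite[Sect.~V-C]{hendrickx}. Unit weights also appear in \cite[Lemma~3]{gracy}. What we add is to apply these devices to the space of attacks itself.

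After the notation below, Section~\ref{sect:form} sets up the problem and Section~\ref{sect:prelim} states the two quoted facts. Section~\ref{sect:main} contains the proof, and Section~\ref{sect:concl} concludes.

\subsection*{Notations}
Signals are real sequences indexed by $k=0,1,2,\dots$ We write $a^{(j)}$ for the $j$th component of a signal $a$, and $a^{(j)}\neq0$ if at least one of its samples is nonzero. The size of a set $S$ is $|S|$, and $S\setminus i$ abbreviates $S\setminus\{i\}$. A minimum over the empty set is $+\infty$.

\section{Problem Formulation}\label{sect:form}

\subsection{Plant Model}
As in~\cite{gracy}, the plant has state $x(k)\in\R^N$, control input $u(k)\in\R^Q$ and output $y(k)\in\R^M$, related by
\[
x(k+1)=Wx(k)+Bu(k),\qquad y(k)=Cx(k).
\]

\subsection{Attacker Model}
The actuators and the unprotected sensors are the \emph{components}, indexed by $\I=\{1,\dots,P\}$. An attack $a(k)\in\R^P$ adds $B_aa(k)$ to the state equation and $D_aa(k)$ to the output equation. In~\cite{gracy},
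\begin{equation}\label{eq:dedicated}
B_a=\begin{bmatrix}B&0\end{bmatrix},\qquad
D_a=\begin{bmatrix}0&I\\0&0\end{bmatrix}.
\end{equation}
By linearity, the change that $a$ causes in the measurements is the output of
\begin{equation}\label{eq:sys}
\begin{aligned}
x(k+1)&=Wx(k)+B_aa(k),\qquad x(0)=0,\\
y(k)&=Cx(k)+D_aa(k).
\end{aligned}
\end{equation}

\begin{defn}
A signal $a$ is \emph{silent} if it gives $y(k)=0$ for all $k$ in~\eqref{eq:sys}. The perfectly undetectable attacks are the nonzero silent signals. The \emph{security index} $\delta(i)$ is the least number of nonzero components of a silent signal with $a^{(i)}\neq0$.~$\blacksquare$
\end{defn}

For $S\subseteq\I$, let $\A(S)$ be the vector space of silent signals whose components outside $S$ vanish. Then $\A(S\setminus i)\subseteq\A(S)$, and the inclusion is strict exactly when some $a\in\A(S)$ has $a^{(i)}\neq0$. Thus
\begin{equation}\label{eq:delta}
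\delta(i)=\min\{|S| : i\in S\subseteq\I,\ \A(S\setminus i)\neq\A(S)\}.
\end{equation}

\subsection{Structured System and Graphical Representation}
Each entry of $W$, $B_a$, $C$ and $D_a$ is either fixed at zero or is a free parameter, independent of the others. With $\alpha$ free parameters in all, a \emph{realization} is a point of $\R^\alpha$. We allow any zero pattern. This includes the pattern of~\eqref{eq:dedicated}, whose unit entries are treated as free in~\cite{gracy}; Remark~\ref{rem:fixed} covers the case where they stay equal to $1$. The nondegeneracy conditions of \cite[Assumption~1]{gracy} are not required.

The directed graph $\GF$ has attack vertices $\I$, state vertices $X=\{x_1,\dots,x_N\}$ and output vertices $Y=\{y_1,\dots,y_M\}$. Every free entry gives an edge from the vertex of its column to the vertex of its row, and its value is the \emph{weight} of that edge. No edge enters $\I$ and none leaves $Y$.

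Each vertex carries a scalar signal, namely the corresponding component of $a$, $x$ or $y$. By~\eqref{eq:sys}, the signal at an output vertex is the weighted sum of the signals at its in-neighbors. The same holds at a state vertex, with a delay of one step.

\subsection{Problem Statement}
We wish to show that (i) $\delta(i)$ has one value, written $\delta_s(i)$, for almost all realizations, and that (ii) this value is given by the linking conditions of~\cite{gracy}.

\section{Preliminaries}\label{sect:prelim}

\subsection{Generic Properties}
A property holds \emph{generically} if there is a nonzero polynomial on $\R^\alpha$ such that the property holds wherever the polynomial does not vanish. The zero set of a nonzero polynomial has Lebesgue measure zero, so a generic property holds for almost all realizations. Finitely many generic properties hold together generically, as one sees by multiplying their polynomials.

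\subsection{Graph Vocabulary}
Paths are directed and repeat no vertex. For $S\subseteq\I$, a \emph{linking} from $S$ to $Y$ is a family of pairwise vertex-disjoint paths, each starting in $S$ and ending in $Y$. It \emph{saturates} the vertices of its paths. We write $r(S)$ for the largest number of paths in such a linking, and call a linking with $r(S)$ paths \emph{maximum}.

\emph{Menger's theorem} \cite[Thm.~9.1]{schrijver} states that, for vertex sets $S$ and $Y$ in a finite directed graph, the largest number of vertex-disjoint paths from $S$ to $Y$ equals the smallest size of a vertex set that meets every path from $S$ to $Y$. This set may contain vertices of $S$ or $Y$.

\section{Main Result}\label{sect:main}

For $S\subseteq\I$ and $T\geq1$, put
\[
\A_T(S)=\{(a(0),\dots,a(T-1)) : a\in\A(S)\},
\]
and let $d(S)=\dim\A_1(S)$. Note that $\A_T(S)$ consists of the beginnings of signals that remain silent forever. The first lemma says that the attacker has the same freedom at every step.

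\begin{lem}\label{lem:shift}
For every realization, every $S\subseteq\I$ and every $T\geq1$, we have $\dim\A_T(S)=T\,d(S)$.~$\blacksquare$
\end{lem}
\textit{Proof:} If $a(0)=0$, then $y(0)=0$ and $x(1)=0$. Hence $(0,a(1),a(2),\dots)$ is silent if and only if $(a(1),a(2),\dots)$ is silent. The surjection $\A_{T+1}(S)\to\A_1(S)$ that keeps the first sample therefore has kernel $\{0\}\times\A_T(S)$. So $\dim\A_{T+1}(S)=d(S)+\dim\A_T(S)$.~$\square$

The next two lemmas determine $d(S)$. In both proofs we set
\[
T=N+1,\qquad r=r(S),
\]
and take as unknowns the $|S|T$ samples $a^{(j)}(k)$ with $j\in S$ and $0\leq k<T$.

\begin{lem}\label{lem:lower}
For every realization and every $S\subseteq\I$, we have $d(S)\geq|S|-r(S)$.~$\blacksquare$
\end{lem}
\textit{Proof:} By Menger's theorem, some set $Z$ of $r$ vertices meets every path from $S$ to $Y$. Set all samples of $a$ other than the unknowns to zero, and require that
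\begin{enumerate}
\item[(a)] the signal at each vertex of $Z$ vanish for $0\leq k<T$;
\item[(b)] $x(T)=0$.
\end{enumerate}
These are $rT+N$ homogeneous linear equations in the unknowns.

Every solution is silent. For $k\geq T$, condition (b) gives $y(k)=0$. Suppose that an output is nonzero at a time $k<T$. Then one of its in-neighbors is nonzero at time $k$. Likewise, a state that is nonzero at some time has an in-neighbor that is nonzero one step earlier. Since $x(0)=0$, tracing back in this way ends at a nonzero attack vertex, which lies in $S$. The walk so found contains a path from $S$ to $Y$, each vertex of which is nonzero at some time before $T$. This path meets $Z$, contrary to (a).

The solutions thus form a subspace of $\A_T(S)$, and Lemma~\ref{lem:shift} gives
\[
T\,d(S)\geq|S|T-(rT+N)>(|S|-r-1)T.
\]
The claim follows because $d(S)$ is an integer.~$\square$

\begin{lem}\label{lem:upper}
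For every $S\subseteq\I$, the inequality $d(S)\leq|S|-r(S)$ holds generically.~$\blacksquare$
\end{lem}
\textit{Proof:} Let $H$ be the matrix that maps the unknowns to $(y(0),\dots,y(T-1))$. Its entries are polynomials in the weights, and its kernel contains $\A_T(S)$.

Choose a maximum linking from $S$ to $Y$, and let its $m$th path contain $n_m$ state vertices. The paths are disjoint, so $\sum_m n_m\leq N$. Consider the realization with weight $1$ on the edges of the linking and weight $0$ elsewhere. In it, the $m$th path is a pure delay: its output at time $k+n_m$ equals its input at time $k$. The rows and columns of these samples, for $1\leq m\leq r$ and $0\leq k<T-n_m$, form an identity submatrix of $H$ of order
\[
\textstyle\sum_m(T-n_m)\geq rT-N.
\]
The minor on these rows and columns (taken to be $1$ if $r=0$) is therefore a nonzero polynomial in the weights. Wherever it does not vanish, $\rank H\geq rT-N$, and Lemma~\ref{lem:shift} gives
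\[
T\,d(S)\leq|S|T-(rT-N)<(|S|-r+1)T.
\]
The claim again follows because $d(S)$ is an integer.~$\square$

It remains to compare $S$ with $S\setminus i$.

\begin{prop}\label{prop:key}
Generically, the following holds for all $S\subseteq\I$ and $i\in S$ at once: $\A(S\setminus i)\neq\A(S)$ if and only if some maximum linking from $S$ to $Y$ does not saturate $i$.~$\blacksquare$
\end{prop}
\textit{Proof:} There are finitely many sets $S$. By Lemmas~\ref{lem:lower} and~\ref{lem:upper}, it therefore holds generically that
\begin{equation}\label{eq:count}
d(S)=|S|-r(S)\quad\text{for all }S\subseteq\I.
\end{equation}
Fix a realization satisfying~\eqref{eq:count}. A nonzero sample of $a^{(i)}$ appears in some finite window, so
\begin{align*}
\A(S\setminus i)\neq\A(S)
&\iff \exists\,T:\ \A_T(S\setminus i)\subsetneq\A_T(S)\\
&\iff d(S\setminus i)<d(S)\\
&\iff r(S\setminus i)\geq r(S),
\end{align*}
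where the second step is Lemma~\ref{lem:shift} and the third is~\eqref{eq:count}. Since no edge enters $i$, the linkings from $S\setminus i$ are exactly the linkings from $S$ that do not saturate $i$. The last inequality says that one of them is maximum.~$\square$

Both theorems of~\cite{gracy} now follow, for sensors as well as actuators.

\begin{thm}[Genericity]\label{thm:generic}
For every $i\in\I$ there is a value $\delta_s(i)\in\{1,\dots,P,+\infty\}$ such that $\delta(i)=\delta_s(i)$ generically, and hence for almost all realizations.~$\blacksquare$
\end{thm}
\textit{Proof:} By~\eqref{eq:delta} and Proposition~\ref{prop:key}, $\delta(i)$ is generically the least size of a set $S\ni i$ that has a maximum linking not saturating $i$. This number depends only on $\GF$ and $i$.~$\square$

\begin{thm}[Linking conditions]\label{thm:graph}
Let $i\in\I$ and $1\leq p\leq|\I|$, and consider the sets $S\subseteq\I$ with $i\in S$ and $|S|=p$.
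\begin{enumerate}
\item[(i)] If, for each such $S$, all maximum linkings from $S$ to $Y$ saturate $i$, then $\delta_s(i)\geq p+1$.
\item[(ii)] If one such $S$ has a maximum linking to $Y$ that leaves $i$ unsaturated, then $\delta_s(i)\leq p$.~$\blacksquare$
\end{enumerate}
\end{thm}
\textit{Proof:} A set of at most $p$ components can be enlarged to one of exactly $p$. So $\delta(i)\leq p$ if and only if, for one of the sets $S$ under consideration, some $a\in\A(S)$ has $a^{(i)}\neq0$. By Proposition~\ref{prop:key}, this is generically equivalent to the hypothesis of (ii), whose negation is the hypothesis of (i).~$\square$

Theorems~\ref{thm:generic} and~\ref{thm:graph} settle the two parts of the problem. In particular, if the hypothesis of (i) holds for $p=|\I|$, then $\delta_s(i)=+\infty$. We record two by-products of the proof.

\begin{rem}\label{rem:fixed}
The theorems also hold if $B_a$ and $D_a$ are exactly as in~\eqref{eq:dedicated}, with free parameters only in $W$, $B$ and $C$. The one step to check is the special realization in Lemma~\ref{lem:upper}, where sensor attack edges outside the linking now keep weight $1$. Each such edge is the only edge leaving its attack vertex, so that vertex starts no path of the linking. Its weight therefore affects only columns of $H$ that the chosen minor does not use.~$\blacksquare$
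\end{rem}

\begin{rem}\label{rem:short}
Generically, a finite index is attained by an attack with $a(k)=0$ and $x(k)=0$ for all $k>N$. Indeed, assume~\eqref{eq:count} and let $S$ attain the minimum in~\eqref{eq:delta}. With $T=N+1$, the solutions of (a) and (b) in Lemma~\ref{lem:lower} form a space of dimension at least
\[
T\,d(S)-N>T\,d(S\setminus i)=\dim\A_T(S\setminus i).
\]
One of them thus has $a^{(i)}\neq0$. Consequently, restricting the attacker to bounded or finite-energy signals does not change $\delta_s(i)$.~$\blacksquare$
\end{rem}

\subsection*{Calculating the generic index}
The proof of Theorem~\ref{thm:generic} gives
\[
\delta_s(i)=\min\{|S| : i\in S\subseteq\I,\ r(S\setminus i)=r(S)\},
\]
which is the number found by the exhaustive search of \cite[Algorithm~1]{gracy}.

As an illustration, take $\I=\{1,2,3\}$ and the edges
\begin{gather*}
1\to x_1,\qquad 2\to x_1,\qquad 2\to x_2,\\
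x_1\to y_1,\qquad x_2\to y_2,\qquad 3\to y_2.
\end{gather*}
Components $1$ and $2$ are actuators, component $3$ is the sensor $y_2$, and $y_1$ is protected. Here $r(S)=\min\{|S|,2\}$ for every $S$, so $\delta_s(1)=3$. Actuator $2$ must cancel the effect of actuator $1$ on $x_1$, and component $3$ must hide the resulting motion of $x_2$. Exceptional realizations can deviate in either direction. If only the edge $2\to x_2$ has weight zero, then $\delta(1)=2$. If only the edge $2\to x_1$ has weight zero, then $\delta(1)=+\infty$.

\section{Conclusion}\label{sect:concl}
For structured discrete-time LTI systems, the genericity of the security index and its description by linkings both come from the generic identity $d(S)=|S|-r(S)$. We obtained this identity by counting real linear equations over $N+1$ time steps, with a separator for one inequality and a linking for the other. The argument simplifies the proof of the linking conditions, but it does not shorten the search over sets of components that is used to evaluate them.

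\end{document}
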